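\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,boxed,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\bits}{\{0,1\}}

\title[Pseudorandom Generators with Few Negations]{Pseudorandom Generators with $O(\log\log n)$ Negations from Balanced Local Generators, and a Matching Lower Bound at Nearly Exponential Security}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
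We construct polynomial-size circuits with $O(\log\log n)$ negations that double an $n$-bit seed with security $2^{n/\polylog n}$. We assume a generator of comparable security that has polynomial stretch, polylogarithmic locality and balanced input degrees; Goldreich's generator is a candidate. In contrast, weak pseudorandom functions with this security need $\log n-O(\log\log n)$ negations, by a theorem of Chen, Guo, Li, Lin and Sun (2022).

At this security level our bound is optimal up to a constant factor, even for one bit of stretch. We show unconditionally that a non-uniform attack making $O(n)$ evaluations distinguishes any generator with $t$ negations with advantage $\exp(-O(n^{1-2^{-t}/60}))$. It also inverts any permutation with $t$ negations on this fraction of the inputs.
\end{abstract}

\maketitle

\section{Introduction}

Low-complexity cryptography asks which computational resources a primitive really needs. An answer has two sides: a construction that uses little of the resource, and an attack on everything that uses less. This paper gives both sides for highly secure \emph{pseudorandom generators} (PRGs), where the resource is the number of \emph{negation gates}. We review the two notions first and then describe what was known about their combination.

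\vspace{2ex}
\noindent\textbf{Pseudorandom generators.} A PRG expands a uniform seed into a longer string that looks uniform. PRGs and pseudorandom functions (PRFs) can be built from each other~\cite{GGM}, but the reductions do not preserve low complexity. For example, Goldreich's candidate~\cite{Gol00,AR16} is a generator in which each output reads only a few seed bits. It is therefore natural to compare the two primitives in other restricted models.

\vspace{2ex}
\noindent\textbf{Negation-Limited Computation.} Circuits with few NOT gates interpolate between monotone and general circuits. Markov~\cite{Mar58} proved that $\lceil\log(n+1)\rceil$ negations suffice for every function of $n$ bits, and Fischer~\cite{Fis75} showed that this costs only a polynomial in size. The range below $\log n$ has since been explored in learning~\cite{BCOST15}, property testing~\cite{CGGKW17} and cryptography~\cite{GMOR15,CGLLS22}.

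\vspace{2ex}
\noindent\textbf{PRGs in Negation-Limited Computation.} Guo, Malkin, Oliveira and Rosen~\cite{GMOR15} proved that PRFs need $\log n-O(1)$ negations. Chen, Guo, Li, Lin and Sun~\cite{CGLLS22} distinguished weak PRFs with $t$ negations in time $\exp(\tilde O(n^{1/3}2^{2t/3}))$. Hence even weak PRFs need $\log n-O(\log\log n)$ negations to reach security $2^{n/\polylog n}$.

Much less was known about generators. Goldreich and Izsak~\cite{GI12} showed that one-way functions, if they exist, can be monotone, and that PRGs cannot. One-way permutations cannot be monotone either~\cite{GMOR15}. Whether a single negation suffices for a PRG was left open in~\cite{GMOR15}; see also~\cite[Section~1.4]{CGGKW17}. We know of no published result that excludes it, even at exponential security. The only upper bound we know of runs an arbitrary generator on a prefix of the seed and applies Fischer's theorem. For security $2^\lambda$ this uses at least $\log\lambda$ negations. So the following was open.
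\begin{quote}{\it
Does a generator with nearly exponential security need about $\log n$ negations, as PRFs and weak PRFs do?}
\end{quote}

\subsection{Our Results}
We begin with our notion of security and our assumption. All circuits, including adversaries, are non-uniform.

\begin{definition}[Security]
A map $G:\bits^n\to\bits^m$ with $m>n$ is a $\lambda$-secure generator if no circuit of size $2^\lambda$ distinguishes $G(x)$, for uniform $x$, from a uniform string with advantage greater than $2^{-\lambda}$. A permutation of $\bits^n$ is $\lambda$-secure if no circuit of size $2^\lambda$ inverts it on more than a $2^{-\lambda}$ fraction of the inputs.
\end{definition}

\begin{definition}[Balanced Local Generators]\label{def:local}
A map $F:\bits^N\to\bits^L$ is balanced $\ell$-local if every output depends on at most $\ell$ inputs and every input affects at most $\ell L/N$ outputs. The assumption $\mathrm{Loc}(\lambda)$ states that for all large $N$ there is a polynomial-size, $\lambda(N)$-secure, balanced $\ell$-local generator with $L=N^{50}$ and $\ell\le\polylog N$.
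\end{definition}

The exponent $50$ is only a convenience. Given such a family with $N^{1+\epsilon}$ outputs and nondecreasing $\lambda$, one can compose it a constant number of times and keep a random set of $N^{50}$ outputs, losing $O(\log N)$ in $\lambda$.

Goldreich's generator on a random hypergraph is balanced and local. For suitable predicates its security is conjectured to be exponential in the size of the sets that the hypergraph expands~\cite{Gol00,AR16}. This suggests $\lambda=N^{1-\epsilon}$ for large constant locality and $\lambda=N/\polylog N$ for logarithmic locality. We need only one secure hypergraph for each length. We do not need security on every expander, which was questioned in~\cite{OST18}.

Our main result turns locality into an exponential saving in negations.

\begin{theorem}\label{thm:upper}
Assume $\mathrm{Loc}(\lambda)$, and let $n<m\le n\polylog n$. There is a generator $G:\bits^n\to\bits^m$, computed by a polynomial-size circuit with $O(\log\log n)$ negations, that is $\lambda'$-secure for
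\[
\lambda'=\min\big\{\lambda(\lfloor n/\log n\rfloor),\ n/\polylog n\big\}-O(\log n).
\]
\end{theorem}

Our second result is an unconditional attack. It applies to every stretch and also to permutations.

\begin{theorem}\label{thm:attack}
Let $G:\bits^n\to\bits^m$ be computed by a circuit of any size with $t$ negations, and let $k=2^t$. There is a circuit of size $\poly(n)$ with $O(n)$ oracle gates for $G$ that does the following, where $\varepsilon=\exp\big(-O(n^{1-1/(60k)})\big)$.
\begin{enumerate}
\item If $m>n$, it distinguishes the output of $G$ from uniform with advantage at least $\varepsilon$.
\item If $G$ is a permutation, it inverts $G$ on at least an $\varepsilon$ fraction of the inputs.
\end{enumerate}
\end{theorem}

In particular, every polynomial-size generator or permutation that is $(n/\polylog n)$-secure needs $\log\log n-\log\log\log n-O(1)$ negations. For length-doubling generators, less security suffices.

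\begin{theorem}\label{thm:linear}
Every $n^{4/5}$-secure generator $G:\bits^n\to\bits^{2n}$ needs $\log\log n-O(1)$ negations.
\end{theorem}

Together, these theorems determine the number of negations up to a constant factor.

\begin{corollary}
Assume $\mathrm{Loc}(N/\polylog N)$, and let $n<m\le n\polylog n$. For every large enough constant $c$, the least number of negations in a polynomial-size $(n/\log^c n)$-secure generator from $n$ to $m$ bits is $\Theta(\log\log n)$. Assuming only $\mathrm{Loc}(N^{0.81})$, the same holds for $n^{4/5}$-secure generators from $n$ to $2n$ bits.
\end{corollary}

Weak PRFs need $\Omega(\log n)$ negations at both of these security levels~\cite{CGLLS22}. Under our assumption, generators are thus exponentially cheaper.

Theorem~\ref{thm:upper} also helps at ordinary security. Apply it to the first $\log^Cn$ bits of the seed, for a large constant $C$, and output the other bits unchanged.

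\begin{corollary}\label{cor:logloglog}
Assume $\mathrm{Loc}(N^\epsilon)$ for some $\epsilon>0$. There is a polynomial-size $(\log^2n)$-secure generator from $n$ to $n+\polylog n$ bits with $O(\log\log\log n)$ negations.
\end{corollary}

Our lower bounds concern high security only. They do not rule out a single negation when the advantage merely has to be negligible; see Section~\ref{sec:discussion}.

\vspace{2ex}
\noindent\textbf{Our Techniques.}
A monotone circuit can compute anything on one slice of the cube~\cite{Ber82}. This is the usual way to put cryptography into a monotone function~\cite{DLMSWW09,GI12}. Treating the slices one at a time costs $\Omega(\log n)$ negations, so we must produce pseudorandom bits on thick ranges of slices.

We use each output of the local generator to break a tie in a small threshold gate. We amplify the resulting noise with recursive majority, as in hardness amplification~\cite{OD04}, and then with a random formula in the style of Ajtai and Linial~\cite{AL93}. This gives monotone circuits whose outputs look like independent coins with nearly the same bias. The bias drifts slowly with the weight of the seed. Far from the middle slice we tolerate a large bias, because such seeds are rare. The ranges can therefore grow geometrically, and $\polylog n$ of them suffice.

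The output obtained in this way need not be pseudorandom. However, after rejection sampling~\cite{vN51} it is indistinguishable from a measure that gives no string more than its uniform share. We reserve the middle slice to supply exactly the missing mass.

The attack starts from the idea of~\cite{CGLLS22} that slices far from the middle have structure that the middle ones lack. We find a range of such slices in which flipping an input changes hardly more than one output on average. We then resample the inputs one at a time and show that almost every output is controlled by exactly one step. The seed can then be read off the output, up to a few errors.

\vspace{2ex}
\noindent\textbf{Paper Organization.} Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:scan} proves the structural results behind the attacks, which appear in Section~\ref{sec:attack}. Section~\ref{sec:upper} gives the construction and does not depend on Sections~\ref{sec:scan} and~\ref{sec:attack}.

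\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm and $a_+=\max\{a,0\}$. The Hamming weight of $x$ is $|x|$, the Hamming distance is $\dist$, and $x^{\oplus i}$ is $x$ with bit $i$ flipped. Throughout, $n$ is sufficiently large.

\subsection{Negations, Chains and Slices}
Order the cube coordinatewise. A step $x\le x'$ of an increasing chain is a \emph{descent} of $G$ if $G(x)\not\le G(x')$.

\begin{theorem}[Markov~\cite{Mar58}]\label{thm:markov}
If $G$ has a circuit with $t$ negations, then every chain has fewer than $2^t$ descents.
\end{theorem}

\begin{theorem}[Fischer~\cite{Fis75}]\label{thm:fischer}
The map $(z_1,\dots,z_K)\mapsto(\neg z_1,\dots,\neg z_K)$ has a circuit of size $\poly(K)$ with $\lceil\log(K+1)\rceil$ negations.
\end{theorem}

\begin{theorem}[Berkowitz~\cite{Ber82}]\label{thm:berkowitz}
Let $f:\bits^d\to\bits$ have a circuit of size $s$, and let $0\le\tau\le d$. The function that equals $0$ for $|x|<\tau$, equals $f(x)$ for $|x|=\tau$, and equals $1$ for $|x|>\tau$ has a monotone circuit of size $O(s)+\poly(d)$.
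\end{theorem}

\subsection{Flat Functions}
The attacks use pseudorandomness only through two kinds of tests.

\begin{definition}
A map $G:\bits^n\to\bits^m$ is $\lambda$-flat if the following hold for uniform $x$ and every $v\in\bits^m$.
\begin{enumerate}
\item[(F1)] $\Pr[\dist(G(x),v)\le m/2-u]\le e^{-2u^2/m}+2^{-\lambda}$ for every $u\ge0$.
\item[(F2)] $\Pr[G(x)_J=v_J]\le2^{1-|J|}$ for every $J\subseteq[m]$ with $|J|\le\lambda$.
\end{enumerate}
\end{definition}

A permutation is $\lambda$-flat for every $\lambda$. If $G$ is not $\lambda$-flat, then the violated condition gives a distinguisher of size $\poly(m)$ with advantage greater than $2^{-\lambda}$.

\subsection{Basic Inequalities}
We write $\Ent$ for Shannon entropy in bits and $D(\cdot\|\cdot)$ for relative entropy. We use their chain rules, Pinsker's inequality and Hoeffding's inequality. We also use the following form of Bernstein's inequality. If $X$ is a sum of independent variables in $[0,b]$ and $\E X=\mu$, then
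\begin{equation}\label{eq:bernstein}
\Pr[|X-\mu|\ge u]\le2\exp\Big(-\frac{u^2}{2b(\mu+u)}\Big).
\end{equation}
Finally, Stirling's formula gives, for integers $0\le T\le n^{3/4}$,
\begin{equation}\label{eq:slice}
2^{-n}\binom{n}{\lfloor n/2\rfloor-T}\ge n^{-O(1)}e^{-2T^2/n}.
\end{equation}

\section{Scans of Negation-Limited Functions}\label{sec:scan}
In this section $G:\bits^n\to\bits^m$ with $n\le m\le2n$. Let $A_i(x)\subseteq[m]$ be the set of outputs on which $G(x)$ and $G(x^{\oplus i})$ differ. We study a process that resamples the inputs in order and is allowed to skip some of them.

\begin{definition}[Scan]
A scan consists of a distribution $\nu$ on $\bits^n$ and functions $\kappa_1,\dots,\kappa_n$ with $0\le\kappa_i(x)=\kappa_i(x^{\oplus i})\le\nu(x)$ for all $x$. It generates points $X^0,\dots,X^n$, starting from $X^0\sim\nu$. Step $i$ is active with probability $\kappa_i(X^{i-1})/\nu(X^{i-1})$. An active step tosses a fair coin to decide whether to flip bit $i$. An inactive step does nothing.

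Put $S_i=A_i(X^{i-1})$ if step $i$ is active, and $S_i=\emptyset$ otherwise. The idleness of the scan is the expected number of inactive steps. Its load is $\Lambda=\sum_i\E|S_i|$.
\end{definition}

An active transition from $x$ to either $x$ or $x^{\oplus i}$ has mass $\kappa_i(x)/2$, and so does its reverse. Hence every $X^i$ has law $\nu$. Moreover, the process read backwards is the same scan run in the order $n,\dots,1$, with the same sets $S_i$. Given the past and the fact that step $i$ is active, the bit $X^n_i$ is uniform. The chain rule therefore gives
\begin{equation}\label{eq:entropy}
\Ent(X^n\mid X^0)\ge\sum_i\Pr[\text{step $i$ is active}].
\end{equation}

The first result says that few negations yield a scan of small load.

\begin{proposition}\label{prop:scan}
Suppose that $G$ is $n^{4/5}$-flat, that every chain has fewer than $k$ descents, and that $\delta:=n^{-1/(12k)}\le1/4$. Then $G$ has a scan with idleness $O(n^{3/4})$ and load at most $(1+O(\delta))\sqrt{mn}$.
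\end{proposition}

The second says that the load cannot be much less than $m$. If it is close to $m$, the sets $S_i$ are essentially disjoint singletons. Call a pair $(i,j)$ a \emph{repeat} if $j\in S_i$ and $j\in S_{i'}$ for some $i'>i$.

\begin{lemma}\label{lem:load}
Let $G$ be $\lambda$-flat with $2\le\lambda\le m$, and put $\theta=\lambda/m$. Every scan with idleness $O(n^{3/4})$ satisfies
\begin{align}
\theta\sum_i\E(|S_i|-1)_+&\le\Lambda-m+O(n^{3/4}/\theta),\label{eq:single}\\
\E[\text{number of repeats}]&\le2(\Lambda-m)+O(\sqrt\theta\,n+n^{3/4}/\theta).\label{eq:repeat}
\end{align}
\end{lemma}

We prove the lemma first.

\begin{proof}[Proof of Lemma~\ref{lem:load}]
Fix $J\subseteq[m]$. Define a second scan by setting $\kappa_i(x)$ to zero whenever $A_i(x)$ meets $J$. This scan never changes the outputs in $J$. By (F2), given its first point, its last point has at most $2^{n+1-\min\{|J|,\lfloor\lambda\rfloor\}}$ possible values. Both scans have law $\nu$ at all times, so \eqref{eq:entropy} for the second scan gives
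\[
\sum_i\Pr[\text{step $i$ is active and }S_i\cap J=\emptyset]\le n+2-\min\{|J|,\lambda\},
\]
where the probabilities refer to the first scan. Thus
\[
\sum_i\Pr[S_i\cap J\ne\emptyset]\ge\min\{|J|,\lambda\}-O(n^{3/4}).
\]
Now put each output into $J$ independently with probability $\theta$. Then $\E\min\{|J|,\lambda\}\ge\theta m-\sqrt m$, so
\[
\sum_i\E\big[1-(1-\theta)^{|S_i|}\big]\ge\theta m-O(n^{3/4}).
\]
For every integer $a\ge0$ we have $1-(1-\theta)^a\le\theta a-\theta^2(a-1)_+$. Substituting this and dividing by $\theta$ proves \eqref{eq:single}.

For \eqref{eq:repeat}, let $\rho$ be the expected number of repeats. Fix $j$ and $i<i'$. Consider the event that $j$ lies in $S_i$ and $S_{i'}$ and in no set between them. This event and the coin of step $i$ are determined before the coin of step $i'$ is tossed. In the reversed scan the same holds with $i$ and $i'$ exchanged. So, given the event, the two coins are independent and fair. Hence the expected number of repeats in which both of the steps flip is $\rho/4$.

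An output that is flipped $f$ times accounts for at most $(f-1)_+$ such repeats. It contributes at most $f-(f-1)_+$ to the distance between $G(X^0)$ and $G(X^n)$. The expected total number of output flips is $\Lambda/2$. Therefore
\begin{equation}\label{eq:distupper}
\E\dist(G(X^0),G(X^n))\le\Lambda/2-\rho/4.
\end{equation}

For a lower bound, let $B_z=\{x:\dist(G(x),G(z))\le m/2-\sqrt{\lambda m}\}$. By (F1), $|B_z|\le2^{n+1-\lambda}$. Hence
\[
\Ent(X^n\mid X^0)\le n+1-(\lambda-1)\Pr[X^n\in B_{X^0}].
\]
By \eqref{eq:entropy}, $\Pr[X^n\in B_{X^0}]=O(n^{3/4}/\lambda)$. The left side of \eqref{eq:distupper} is thus at least $m/2-\sqrt\theta\,m-O(n^{3/4}/\theta)$, and \eqref{eq:repeat} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scan}]
Note that $k\le\log n$ and $\delta\ge n^{-1/12}$. For $0\le a\le k$ let $T_a=\lfloor\delta^an^{3/4}\rfloor$, so that $T_k=\lfloor n^{2/3}\rfloor$. The slices of weight $\lfloor n/2\rfloor-T_a$ cut $k$ segments out of every maximal chain, and one of these has no descent. So there is an $a$ such that, for a uniformly random maximal chain, the segment between slices $a$ and $a+1$ has no descent with probability at least $1/k$. This segment has $h=T_a-T_{a+1}\ge n^{2/3}$ edges.

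Let $T\in\{T_a,T_{a+1}\}$, and let $x$ be the corresponding endpoint of the segment. It is uniform in its slice. By \eqref{eq:slice} and (F1) with $v=0^m$ and $v=1^m$, the inequality
\begin{equation}\label{eq:endpoint}
\big||G(x)|-m/2\big|\le(1+\delta)T\sqrt{m/n}
\end{equation}
fails with probability at most
\[
n^{O(1)}\big(e^{-4\delta T^2/n}+2^{-n^{4/5}}e^{2\sqrt n}\big)=\exp(-\Omega(n^{1/4})).
\]
Condition on the event that the segment has no descent and that both endpoints satisfy \eqref{eq:endpoint}. This event has probability at least $1/(2k)$. All probabilities below are conditional on it.

On such a segment the outputs only increase. So the sum of $|A_i(x)|$ over its edges $\{x,x^{\oplus i}\}$ is the difference between the output weights at its endpoints. This is at most
\begin{equation}\label{eq:stretch}
(1+\delta)(T_a+T_{a+1})\sqrt{m/n}=(1+O(\delta))\,h\sqrt{m/n}.
\end{equation}
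Define
\[
\nu(x)=\frac{\Pr[\text{the segment visits }x]}{h+1},\qquad
\omega_i(x)=\frac n2\cdot\frac{\Pr[\text{the segment uses }\{x,x^{\oplus i}\}]}{h+1}.
\]
We claim that
\begin{equation}\label{eq:close}
\sum_{x,i}|\omega_i(x)-\nu(x)|=O(n^{3/4}).
\end{equation}

For $x$ in the support of $\nu$ and below the top slice of the segment, let $q_x$ be the law of the direction of the next edge, given a visit to $x$. Let $u_x$ be uniform on the zeros of $x$. The conditioned segment has relative entropy at most $\log(2k)$ from the unconditioned one. By the chain rule and convexity,
\[
\sum_x\nu(x)D(q_x\|u_x)\le\log(2k)/h.
\]
Pinsker's and Jensen's inequalities then give $\sum_x\nu(x)\|q_x-u_x\|_1=O(n^{-1/4})$.

If $x_i=0$, then $\omega_i(x)=\frac n2\nu(x)q_x(i)$ and $\frac n2u_x(i)=1+O(n^{-1/4})$. So these terms contribute $O(n^{3/4})$ to \eqref{eq:close}. The terms with $x_i=0$ and $x$ in the top slice contribute at most $n/(h+1)$. Reading the segment downwards handles the terms with $x_i=1$. This proves \eqref{eq:close}.

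Finally, let $\kappa_i(x)=\min\{\omega_i(x),\nu(x),\nu(x^{\oplus i})\}$. Since $\omega_i(x)=\omega_i(x^{\oplus i})$, this defines a scan, and
\[
\nu(x)-\kappa_i(x)\le|\nu(x)-\omega_i(x)|+|\nu(x^{\oplus i})-\omega_i(x^{\oplus i})|.
\]
By \eqref{eq:close}, its idleness is $O(n^{3/4})$. Its load is at most $\sum_{x,i}\omega_i(x)|A_i(x)|$, which is at most $(1+O(\delta))\sqrt{mn}$ by \eqref{eq:stretch}.
\end{proof}

\section{Distinguishers and Inverters}\label{sec:attack}
In this section we prove Theorems~\ref{thm:attack} and~\ref{thm:linear}. The latter follows by comparing our two bounds on the load.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The generator is $n^{4/5}$-flat. Suppose it has $t$ negations, and let $k=2^t$ and $\delta=n^{-1/(12k)}$. If $\delta\le1/4$, then Theorem~\ref{thm:markov} and Proposition~\ref{prop:scan} give a scan with $\Lambda\le(1+O(\delta))\sqrt2\,n$. But \eqref{eq:single} gives $\Lambda\ge2n-O(n^{19/20})$. So in all cases $\delta=\Omega(1)$, that is, $k=\Omega(\log n)$.
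\end{proof}

For Theorem~\ref{thm:attack} we use Algorithm~\ref{alg:decode}, which tries to retrace a scan from its final output. Its advice consists of a starting point $z$ and a string $e$ of corrections.

\begin{algorithm}[ht]
\caption{The decoder $\mathrm{Dec}_{z,e}(y)$, with advice $z,e\in\bits^n$}\label{alg:decode}
$x\leftarrow z$\;
\For{$i\leftarrow1$ \KwTo $n$}{
  $b\leftarrow0$\;
  \If{$A_i(x)\ne\emptyset$}{
    $j\leftarrow\min A_i(x)$\;
    $b\leftarrow G(x)_j\oplus y_j$\;
  }
  $x_i\leftarrow x_i\oplus b\oplus e_i$\;
}
Return $x$\;
\end{algorithm}

\begin{proposition}\label{prop:decode}
Let $m\in\{n,n+1\}$ and $\delta=n^{-1/(12k)}\le1/4$. Suppose that $G$ is $(\sqrt\delta\,m)$-flat and that every chain has fewer than $k$ descents. Then for some $z$ and $e$ there are at least $2^{n-O(\delta^{1/5}n)}$ inputs $x$ with $\mathrm{Dec}_{z,e}(G(x))=x$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
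Let $\delta=n^{-1/(12k)}$, so that the required success is $\varepsilon=2^{-O(\delta^{1/5}n)}$. If $m>n$, keep only $n+1$ outputs. If $G$ is not $(\sqrt\delta\,m)$-flat, then it is not a permutation, and the violated test has the required advantage.

Otherwise there is a decoder that recovers $x$ from $G(x)$ for at least $2^{n-O(\delta^{1/5}n)}$ inputs. For $\delta\le1/4$ this is Proposition~\ref{prop:decode}. For $\delta>1/4$ it suffices to hardwire one input. This proves the statement about permutations.

For a generator, accept $y$ if $G(\mathrm{Dec}(y))=y$. At least $2^{n-O(\delta^{1/5}n)}$ strings are accepted. Each has probability at least $2^{-n}$ under $G$ and exactly $2^{-n-1}$ under the uniform distribution. So the advantage is $2^{-O(\delta^{1/5}n)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
Since $\delta\ge n^{-1/12}$, the map $G$ is $n^{4/5}$-flat. Take the scan of Proposition~\ref{prop:scan}, for which $\Lambda\le m+O(\delta n)$. Apply Lemma~\ref{lem:load} with $\theta=\sqrt\delta$, and note that $n^{3/4}/\theta\le\delta n$.

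By \eqref{eq:single}, $\Lambda\ge m-O(\delta n)$ and $\sum_i\E(|S_i|-1)_+=O(\sqrt\delta\,n)$. So the expected number of steps with $S_i=\emptyset$ is
\[
n-\Lambda+\sum_i\E(|S_i|-1)_+=O(\sqrt\delta\,n).
\]
By \eqref{eq:repeat}, the expected number of repeats is $O(\delta^{1/4}n)$.

Let $E\in\bits^n$ be the unique string for which $\mathrm{Dec}_{X^0,E}(G(X^n))$ passes through $X^0,\dots,X^n$. Suppose that $S_i\ne\emptyset$ and that $(i,j)$ is not a repeat, where $j=\min S_i$. Then $G(X^n)_j=G(X^i)_j$. This bit differs from $G(X^{i-1})_j$ exactly when step $i$ flips, so $E_i=0$. It follows that $\E|E|=O(\delta^{1/4}n)$.

A bit with mean $\beta$ has entropy $O(\beta^{4/5})$. By subadditivity and concavity, $\Ent(E)=O(\delta^{1/5}n)$. Now \eqref{eq:entropy} gives
\[
\Ent(X^n\mid X^0,E)\ge n-O(\delta^{1/5}n).
\]
So for some value $(z,e)$ of $(X^0,E)$, the conditional support of $X^n$ has at least $2^{n-O(\delta^{1/5}n)}$ points. The decoder $\mathrm{Dec}_{z,e}$ recovers each of them.
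\end{proof}

\section{Generators with Few Negations}\label{sec:upper}
In this section we prove Theorem~\ref{thm:upper}. Let $F:\bits^N\to\bits^L$ be as in Definition~\ref{def:local}, and write $\lambda=\lambda(N)$. Let $B$ be the least power of two with $2^B\ge8\ell$. For convenience, $n$ denotes $NB$ throughout this section, and $r=\lceil4\log n\rceil$.

The seed consists of a string $x\in\bits^n$ and $r^2$ further bits. This is fewer than $N\log N$ bits. The theorem as stated follows by padding the seed with unused bits. We may assume that $n\le m\le n\polylog n$.

Split $x$ into $N$ blocks of $B$ bits. The \emph{profile} $a$ of $x$ is the list of the weights of its blocks. It determines $\Delta=|x|-n/2$, which is an integer. A block is \emph{void} if its weight is $0$ or $B$. This has probability at most $1/(4\ell)$. A profile is \emph{good} if it has at most $N/(2\ell)$ void blocks. Put
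\[
d=\ell B,\qquad D=\lceil\log_{1.02}(2d+2)\rceil,\qquad \Delta_{\max}=\frac{n}{(3/2)^D\log^3n},
\]
and note that $3^D\le\polylog n$. A profile is \emph{admissible} if it is good and $0<|\Delta|\le\Delta_{\max}$. By Hoeffding's inequality and Stirling's formula,
\begin{equation}\label{eq:zeta}
\begin{aligned}
\zeta&:=\Pr[\Delta\ne0\text{ and $a$ is not admissible}]\le2^{-n/\polylog n},\\
\sigma&:=\Pr[\Delta=0]=\Theta(n^{-1/2}).
\end{aligned}
\end{equation}

\subsection{Coins from Monotone Circuits}
Since $B$ is a power of two, $\binom Bj$ is even for $0<j<B$. Fix $\phi:\bits^B\to\bits$ that is balanced on each of these slices. Let $\phi(x)\in\bits^N$ be the result of applying it to every block. Given the profile, the bits of $\phi(x)$ at non-void blocks are independent and uniform.

For each output $e\in[L]$ of $F$, list the blocks on which $F_e(\phi(x))$ depends. Since $F$ is balanced, we can pad the lists, allowing repetitions, so that each has length $\ell$ and each block occurs exactly $\ell L/N$ times in total. Let $\rho_e\in\{0,\dots,d\}$ be the sum of the weights of the blocks in list $e$. The average of $\rho_e$ over $e$ is exactly $d|x|/n$. Call $e$ \emph{clean} if its list has no void block. For a good profile, at least half of the outputs are clean.

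For $e\in[L]$, $\tau\in\{0,\dots,d\}$ and $c\in\bits$, define the \emph{gadget}
\[
g_{e,\tau,c}(x)=\begin{cases}
0&\text{if }\rho_e<\tau,\\
F_e(\phi(x))&\text{if $\rho_e=\tau$ and $e$ is clean},\\
c&\text{if $\rho_e=\tau$ and $e$ is not clean},\\
1&\text{if }\rho_e>\tau.
\end{cases}
\]
It has a monotone circuit of polynomial size, by Theorem~\ref{thm:berkowitz} applied to the $d$ listed bits.

In the \emph{ideal model}, the bits $F_e(\phi(x))$ in the gadgets are replaced by independent fair coins, one for each $e$. A gadget then depends only on the profile and its coin.

\begin{proposition}\label{prop:coins}
The integers $\Delta$ with $0<|\Delta|\le\Delta_{\max}$ can be partitioned into $\polylog n$ intervals, called slabs, with the following properties.
\begin{enumerate}
\item There is a function $p(\Delta)$, nondecreasing on each slab, such that
\begin{equation}\label{eq:gamma}
0\le\gamma(\Delta):=(2p(\Delta)-1)\sqrt m\le\frac{1+|\Delta|/\sqrt n}{\log^2n}.
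\end{equation}
\item Each slab has $2rm$ polynomial-size monotone circuits whose inputs are gadgets. In the ideal model, for every admissible profile in the slab, their outputs are independent, and each equals $1$ with probability $p(\Delta)+O(n^{-4})$. A polynomial-size circuit computes these probabilities exactly from the profile.
\end{enumerate}
\end{proposition}

\begin{proof}
Each circuit will be a tree of gates. Its leaves are gadgets whose parameters $(e,\tau,c)$ are chosen independently and uniformly. We call these choices the \emph{wiring}. There will be at most $n^{24}\polylog n$ leaves in total. Since $L=N^{50}$, all their indices $e$ are distinct with probability $1-o(1)$. We may therefore analyze the trees as if every leaf had its own coin.

Fix an admissible profile. The \emph{value} of a node is the probability, over the coins, that it outputs $1$. Values can be computed exactly from the leaves upwards. All expectations below are over the wiring.

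\vspace{1ex}
\noindent\textbf{Amplifying the noise.} A \emph{unit} is a complete ternary tree of majority gates of depth $D$. For a node of value $P$, put $\mu=2P-1$, $\beta=\E\mu$ and $s=\E\mu^2$. A leaf has $\E P=(d|x|/n+1/2)/(d+1)$. It has $\mu=0$ when $e$ is clean and $\tau=\rho_e$. So at a leaf
\[
\beta=\frac{d}{d+1}\cdot\frac{2\Delta}{n},\qquad1-s\ge\frac1{2d+2}.
\]
A majority gate has $\mu'=(\mu_1+\mu_2+\mu_3-\mu_1\mu_2\mu_3)/2$, where the $\mu_i$ are independent and identically distributed. Hence
\[
\beta'=\frac{3\beta-\beta^3}{2},\qquad
1-s'=(1-s)\Big(1+\frac{s+s^2}{4}-\frac32\beta^2\Big).
\]
Thus $|\beta|\le2/\log^3n$ at every level. While $s\ge0.1$, each level multiplies $1-s$ by at least $1.02$. Once $s\le0.1$, it stays so, because $s'\le(3s+s^3)/4+o(1)$. By the choice of $D$, the root has $s\le0.1$. The value $P$ of a unit therefore satisfies
\[
\E P=q(\Delta)=\tfrac12+O(\log^{-3}n),\qquad\E P^2\le0.3.
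\]
Here $q$ depends only on $\Delta$. It is increasing, with derivative at most $(3/2)^D/n$.

\vspace{1ex}
\noindent\textbf{The top three layers.} Let $w=\lceil3\log n\rceil$ and $V=\lceil20\cdot2^w\ln n\rceil$. A \emph{term} is an AND of $w$ units, and a \emph{clause} is an OR of $V$ terms. Let $Z$ be one minus the value of a clause. Then
\[
\E Z=z(\Delta):=(1-q(\Delta)^w)^V=(1+o(1))\,n^{-20}.
\]
For a slab with left endpoint $\Delta_0$, each circuit is an AND of $M=\lfloor(\ln2)/z(\Delta_0)\rfloor$ clauses. On this slab put $p(\Delta)=e^{-Mz(\Delta)}$. This is nondecreasing and at least $1/2$. The derivative of $\ln z$ with respect to $q$ is $O(\log^2n)$ in absolute value, so
\[
p(\Delta)-\tfrac12\le O(n^{-20})+O\big((3/2)^D\log^2n\big)\cdot\frac{\Delta-\Delta_0}{n}.
\]

Let $\Gamma=(3/2)^D\sqrt{m/n}\,\log^5n$. On each side of zero, cut the range $|\Delta|\le\sqrt n$, and every dyadic range beyond it, into $O(\Gamma)$ slabs. We can do this so that always $\Delta-\Delta_0\le(\sqrt n+|\Delta|)/\Gamma$. This gives $O(\Gamma\log n)\le\polylog n$ slabs and proves \eqref{eq:gamma}. Each slab uses $2rmMVw3^D\le n^{24}\polylog n$ leaves, as promised.

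\vspace{1ex}
\noindent\textbf{Concentration.} The value $T$ of a term has $\E T=q^w$ and $\E T^2\le0.3^w$. Since $0.6^w\le n^{-2.2}$,
\[
\E\min\{T,n^{-2}\}\ge\E T-n^2\E T^2\ge(1-o(1))2^{-w}.
\]
Apply \eqref{eq:bernstein} to the $V$ truncated values in a clause. Their sum is at least $10\ln n$, except with probability $e^{-\Omega(n^2)}$. Whenever it is, $Z\le n^{-10}$.

Next apply \eqref{eq:bernstein} to the $M$ variables $\min\{Z_u,n^{-10}\}$ of one circuit. Their sum has mean $Mz(\Delta)\le\ln2$, up to an error of $e^{-\Omega(n^2)}$. So, except with probability $e^{-\Omega(n^2)}$, every $Z_u$ is at most $n^{-10}$ and $\sum_uZ_u=Mz(\Delta)+O(n^{-4})$. The value of the circuit is then
\[
\prod_u(1-Z_u)=p(\Delta)+O(n^{-4}).
\]
There are at most $2^n$ profiles and polynomially many circuits. By a union bound, some wiring with distinct indices works for all of them. We fix such a wiring.
\end{proof}

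\subsection{Selecting a Candidate}
Group the circuits of each slab into $2r$ \emph{candidates} $Y_1,\dots,Y_{2r}\in\bits^m$. Read the $r^2$ extra seed bits as $r$ binary numbers. After adding one and dividing by $2^r$, they give independent uniform $U_1,\dots,U_r\in\{2^{-r},2\cdot2^{-r},\dots,1\}$. Let $h=\lfloor m/2-\sqrt{m\ln n}\rfloor$.

Algorithm~\ref{alg:gen} describes the generator, except for a polynomial-size circuit $C$ that we define in Section~\ref{sec:correct}. The first loop removes the bias when $\Delta$ is typical. The second limits the effect of the bias when the first loop fails. The second loop always returns, because $2^r\ge m$.

\begin{algorithm}[ht]
\caption{The generator $G(x,U_1,\dots,U_r)$}\label{alg:gen}
\lIf{$\Delta=0$}{return $C(x)$}
\lIf{$|\Delta|>\Delta_{\max}$}{return $0^m$}
Let $Y_1,\dots,Y_{2r}$ be the candidates of the slab containing $\Delta$, and let $p=p(\Delta)$\;
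\For{$i\leftarrow1$ \KwTo $r$}{
  \lIf{$|Y_i|\ge h$ {\rm and} $U_i\le((1-p)/p)^{|Y_i|-h}$}{return $Y_i$}
}
\For{$i\leftarrow1$ \KwTo $r$}{
  \lIf{$|Y_{r+i}|\le m/2+2^i\sqrt m$}{return $Y_{r+i}$}
}
\end{algorithm}

For an admissible profile $a$, let $\psi_a(y)=2^m\Pr[G=y\mid a]$ in the ideal model. For every other profile let $\psi_a=0$. A polynomial-size circuit computes $\psi_a(y)$ exactly. Indeed, the bits of the candidates are independent with known probabilities, so dynamic programming gives the law of each weight $|Y_i|$. The acceptance rules are tables of polynomial size.

\begin{lemma}\label{lem:density}
For each possible value of $\Delta$, choose any profile $a_\Delta$ with that value. Then for every $y\in\bits^m$,
\[
\sum_\Delta\Pr[\Delta]\,\psi_{a_\Delta}(y)\le1.
\]
\end{lemma}

\begin{proof}
Fix an admissible profile, and write $b=2p-1=\gamma/\sqrt m=o(1)$. By Proposition~\ref{prop:coins}, the candidates are independent, and each equals $y$ with probability
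\begin{equation}\label{eq:candidate}
(1+O(n^{-2}))\,2^{-m}(1+b)^{|y|}(1-b)^{m-|y|}.
\end{equation}

\vspace{1ex}
\noindent\textbf{The first loop.} Let $\alpha=(1+b)^h(1-b)^{m-h}\le1$. Rounding $U_i$ to its grid lowers an acceptance probability by at most $2^{-r}$ and never raises it. So, by \eqref{eq:candidate}, a round that is reached returns $y$ with probability at most $(1+O(n^{-2}))\alpha2^{-m}$. In particular, the first loop always contributes at most $2r$ to $\psi_a(y)$.

Suppose now that $|\Delta|\le2\sqrt{n\ln n}$. Then $\gamma=O(\log^{-3/2}n)$ by \eqref{eq:gamma}, and
\[
\ln\alpha=h\ln(1-b^2)+(m-2h)\ln(1-b)\ge-O(\gamma^2+\gamma\sqrt{\log n})=-o(1).
\]
At most an $n^{-2}$ fraction of all strings have weight below $h$. So each round succeeds with probability at least $(1-O(n^{-2}))\alpha\ge1/2$. Summing a geometric series, the first loop contributes at most $1+O(n^{-2})$ to $\psi_a(y)$. The second loop is reached with probability at most $2^{-r}\le n^{-4}$.

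\vspace{1ex}
\noindent\textbf{The second loop.} Let $\Delta$ be arbitrary again, and condition on reaching this loop. Consider round $i$, and put $W=2^i$. If the round can accept $y$, then \eqref{eq:candidate} is at most $2\cdot2^{-m}e^{2\gamma W}$.

For $i\ge2$, the round is reached only if the previous candidate has weight above $m/2+W\sqrt m/2$. By \eqref{eq:candidate} and Hoeffding's inequality, this has probability at most $2e^{-(W-\gamma)_+^2/2}$. For all $W\ge0$,
\[
2\gamma W-(W-\gamma)_+^2/2\le4\gamma^2.
\]
So each round $i\ge2$ contributes at most $4e^{4\gamma^2}$. The first round contributes at most $2e^{4\gamma}\le6e^{4\gamma^2}$. The whole loop contributes at most $6re^{4\gamma^2}$ times the probability of reaching it.

\vspace{1ex}
\noindent\textbf{Summing over $\Delta$.} We have shown that $\psi_a(y)\le1+O(n^{-2})$ when $|\Delta|\le2\sqrt{n\ln n}$. For larger $|\Delta|$, \eqref{eq:gamma} gives $\psi_a(y)\le8re^{4\gamma^2}\le8re^{\Delta^2/n}$. Since $\Pr[\Delta]\le e^{-2\Delta^2/n}$, these larger values contribute at most $8rn\cdot n^{-4}$ in total. The value $\Delta=0$ contributes nothing. So the sum is at most $1-\sigma+O(n^{-2})$, which is less than $1$ by \eqref{eq:zeta}.
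\end{proof}

\subsection{Correction on the Middle Slice}\label{sec:correct}
Let $\psi(y)=\E_a\psi_a(y)$, where $a$ is the profile of a uniform $x$. In the ideal model, $2^{-m}\psi(y)$ is the probability that the profile is admissible and the output is $y$. By Lemma~\ref{lem:density}, $\psi\le1$. The mean of $\psi$ is $1-\sigma-\zeta$. Hence
\[
\mathcal D(y)=\frac{2^{-m}(1-\psi(y))}{\sigma+\zeta}
\]
is a probability distribution. It describes the missing mass. The function $\psi$ is an average over exponentially many profiles, but we can sample from $\mathcal D$ without computing it.

\begin{lemma}\label{lem:sampler}
A polynomial-size circuit, given uniform bits, samples a distribution within statistical distance $2^{-n}$ of $\mathcal D$.
\end{lemma}

\begin{proof}
Choose $y$ uniformly. For each $\Delta$, let $a_\Delta$ be the profile of a uniformly random string of weight $n/2+\Delta$. Compute $\hat\psi=\sum_\Delta\Pr[\Delta]\,\psi_{a_\Delta}(y)$. By Lemma~\ref{lem:density}, $\hat\psi$ always lies in $[0,1]$, so we can accept $y$ with probability $1-\hat\psi$.

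Since $\E[\hat\psi\mid y]=\psi(y)$, an accepted string has law $\mathcal D$. Each trial accepts with probability $\sigma+\zeta=\Omega(n^{-1/2})$. So $n^2$ trials all fail with probability $\exp(-\Omega(n^{3/2}))$. Each random choice can be made with error $2^{-2n}$ from polynomially many uniform bits.
\end{proof}

We can now define $C(x)$ for $|x|=n/2$. Compute the lexicographic rank of $x$ in the middle slice, modulo $2^N$. Since $n\ge4N$, the result is within distance $2^{-N}$ of a uniform $N$-bit string. Stretch it to the required polynomial length by iterating $F$ in the standard way, and run the sampler of Lemma~\ref{lem:sampler} on the result.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the advantage of a distinguisher and then count the negations.

\vspace{1ex}
\noindent\textbf{Security.} Fix a distinguisher of size at most $2^\lambda/n^c$, for a large constant $c$. We change the output distribution in two steps.

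First, pass to the ideal model. Given a challenge $\xi\in\bits^L$, sample a uniform seed and run Algorithm~\ref{alg:gen}, using $\xi_e$ in place of $F_e(\phi(x))$ in the gadgets. If $\xi$ is uniform, this is the ideal model.

Suppose instead that $\xi=F(s)$ for an independent uniform $s$. When $\Delta=0$, the output does not involve $\xi$. When $\Delta\ne0$, it depends only on the profile, the numbers $U_i$, and the bits $\xi_e$ for clean $e$. These bits read $s$ only at non-void blocks. Given the profile, $\phi(x)$ and $s$ have the same distribution on those blocks. So the output has exactly the real distribution. Thus the first step changes the acceptance probability by at most $2^{-\lambda}$.

Second, when $\Delta=0$, replace $C(x)$ by a sample from $\mathcal D$. By a hybrid argument over the iterations of $F$, this changes the acceptance probability by at most $\poly(n)2^{-\lambda}+2^{1-N}$.

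After both steps, every string $y$ has probability at least $2^{-m}\psi(y)+\sigma\mathcal D(y)$. These numbers are at most $2^{-m}$, and they sum to $1-\zeta$. So the distribution is within distance $\zeta$ of uniform. By \eqref{eq:zeta}, the total advantage is at most $\poly(n)2^{-\lambda}+2^{-n/\polylog n}$, as required.

\vspace{1ex}
\noindent\textbf{Complexity.} The candidates of all slabs have monotone circuits of polynomial size. By Theorem~\ref{thm:berkowitz}, so does some function $\tilde C$ that agrees with $C$ on the middle slice. Algorithm~\ref{alg:gen} returns one of these strings or $0^m$. Its choice is determined by the following \emph{control bits}:
\begin{itemize}
\item the thresholds of $\Delta$ that delimit the slabs and the middle slice;
\item for each slab and each $i\le r$, the predicates $|Y_i|\ge h$ and $|Y_{r+i}|>m/2+2^i\sqrt m$;
\item for each slab and each $i\le r$, the predicate $U_i>((1-p)/p)^{(|Y_i|-h)_+}$, where $p$ is evaluated at the point of the slab nearest to $\Delta$.
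\end{itemize}

On a slab, $p$ is nondecreasing and at least $1/2$. So the last predicate is monotone in the triple $(U_i,\Delta,|Y_i|)$. This triple takes polynomially many values, so the predicate is an OR of polynomially many ANDs of three thresholds. Hence every control bit has a polynomial-size monotone circuit in the seed.

There are $\polylog n$ control bits. By Theorem~\ref{thm:fischer}, we obtain all their negations with $O(\log\log n)$ NOT gates. From the control bits and their negations, AND and OR gates compute a selector for $\tilde C$ and for each candidate. Each output bit is the OR, over these strings, of the selector ANDed with the corresponding bit. No further negation is needed.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\noindent\textbf{Negligible advantage.} Theorem~\ref{thm:attack} shows that a constant number of negations limits a polynomial-size generator or permutation to security $2^{n^{1-\Omega(1)}}$. Its proof guesses which steps of the scan go wrong, and so it cannot reach inverse-polynomial advantage. The original single-negation question of~\cite{GMOR15}, which asks only for negligible advantage, is therefore not settled here. We expect the following.

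\begin{conjecture}
For every constant $t$, every polynomial-size generator with $t$ negations can be distinguished from uniform by a polynomial-size circuit with advantage $1/\poly(n)$.
\end{conjecture}

Under the assumption of Corollary~\ref{cor:logloglog}, no lower bound of this kind can exceed $O(\log\log\log n)$ negations.

\vspace{2ex}
\noindent\textbf{One-way permutations.} Our attack covers permutations, but our construction does not. The middle slice repairs the output distribution without making the map a bijection. Can an $(n/\polylog n)$-secure permutation be computed in polynomial size with $O(\log\log n)$ negations?

\vspace{2ex}
\noindent\textbf{The assumption and the constant.} We use locality to keep the thresholds in the gadgets small, and balance to make the bias a function of $|x|$. It would be interesting to obtain Theorem~\ref{thm:upper} from an arbitrary generator of comparable security, even for one bit of stretch. For constant $\ell$ and $m=O(n)$, our circuit has $7\log\log n+O(1)$ negations, while our lower bounds have leading constant $1$. We do not know the right constant.

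\end{document}
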